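# SPLIT: Passive Sampling Matches Active Sampling for Linear Estimation from Bounded Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many learning tasks ask for a known linear function $Sx$ of a vector $x$ of bounded labels, each of which is costly to read. An active algorithm chooses each label after seeing the earlier ones, and it may process them nonlinearly. We show that, for every matrix $S$, this freedom is worth at most a constant factor in the worst case. Every randomized active algorithm is matched by independent sampling and a linear estimator, with no larger expected cost and at most $3\sqrt e<5$ times the mean squared error. The minimax error is characterized, up to absolute constants in the budget and the accuracy, by a semidefinite program. Its solution gives a near-optimal passive algorithm, which we call SPLIT: Semidefinite Programming for LInear esTimation. The comparison extends to $\ell_p$ losses with $1\le p\le2$, to algorithms that succeed only with probability $2/3$, and to labels with a bounded moment of order at least two. No constant depends on $S$ or on the dimensions.

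## 1 Introduction

We study how many entries of an unknown vector $x\in[-1,1]^n$ must be read to estimate $Sx$ for a known matrix $S$. Examples include the accuracy of a model on many overlapping subpopulations, a least-squares fit to a pool of unlabeled points, and the Shapley values of a bounded utility. The central question is whether it pays to choose the labels actively.

For deterministic algorithms on a convex symmetric class, adaptivity gains at most a factor of two (Gal and Micchelli, 1980). For randomized algorithms the question was posed by Novak (1996) and restated by Novak and Woźniakowski (2008, Open Problem 20). Heinrich (2024a,b) showed that polynomial gains occur for some input classes, so the answer depends on the class. The positive results either allow arbitrary linear measurements (Novak, 1992) or treat one operator, such as integration (Mathé, 1995).

Krieg, Novak and Ullrich (2024) bound the gain for general operators under linear measurements. They single out the case of function values as possibly the most interesting open problem, noting that the available results mostly concern particular operators and classes.

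We settle the role of adaptivity with function values for bounded inputs under Euclidean loss, and more generally under $\ell_p$ loss with $p\le 2$. The following statements hold for every $S$.

1. An active algorithm can be replaced by a passive linear one of no larger expected cost, losing a factor below $5$ in mean squared error (Theorem 1).
2. A semidefinite program determines the minimax error up to absolute constants in budget and accuracy. It reduces to a closed formula once the budget exceeds the rank of $S$ (Theorem 2).
3. The comparison persists for bounded-error algorithms and $\ell_p$ losses with $1\le p\le2$ (Theorem 3), and under moment bounds of any order $q\ge2$, uniformly in $q$ (Theorem 4).

Our algorithm rests on an error analysis that divides $S$ into three parts. One part is read in full, one is estimated by reweighting, and the remainder is ignored. The remainder is charged through its maximum mean discrepancy (MMD) under a worst-case kernel.

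The main work is the lower bound. Gaussian priors neutralize adaptivity, but in general they must be shrunk by a factor $\sqrt{\log n}$ to fit in the cube. We instead turn each kernel into a prior on $\{\pm1\}^n$ under which an active algorithm does little better than independent sampling with its own query probabilities. A fixed-point argument then selects the kernel.

Section 2 fixes the model and Section 3 gives an example. Section 4 develops the passive estimators, and Section 5 states the guarantees. Section 6 gives two applications and Section 7 concludes. Earlier work and all proofs are in the appendices.

## 2 Preliminaries and Notations

Let $S\in\mathbb R^{m\times n}$ have columns $S_1,\dots,S_n$ and rows $b_1,\dots,b_m$.

**Assumption 1.** The label vector $x\in[-1,1]^n$ is fixed and otherwise arbitrary.

**Assumption 2.** An algorithm draws a random seed independently of $x$ and then follows a decision tree that reads each label at most once. Its output $\widehat Y\in\mathbb R^m$ is a measurable function of the transcript $\omega$, which consists of the seed and the leaf reached.

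We call such an algorithm *active*, and write $A$ for the set of indices it reads. It is *passive* if $A$ depends only on the seed. Its *cost* is $\sup_x\mathbb E|A|$. The minimax error with budget $N$ is
$$
e_N(S)=\inf_{\text{cost}\le N}\ \sup_{x\in[-1,1]^n}\big(\mathbb E\|\widehat Y-Sx\|^2\big)^{1/2}.
$$
The model includes a random target that is revealed only after sampling: multiply each row by the square root of its probability.

*Additional notations.* We write $\|\cdot\|$ for a Euclidean or Hilbert norm, $\|\cdot\|_p$ for the $\ell_p$ norm, and $p'$ for the conjugate exponent. Let $\mathcal K$ be the compact convex set of positive semidefinite $n\times n$ matrices with unit diagonal. We call its members *kernels*. For $R\in\mathbb R^{m\times n}$, put
$$
\gamma(R)^2=\max_{k\in\mathcal K}\operatorname{tr}(RkR^\top).
$$
Taking $k=I$ gives $\sum_i\|R_i\|^2\le\gamma(R)^2$. Taking $k=xx^\top$ at the vertices of the cube gives $\sup_{x\in[-1,1]^n}\|Rx\|\le\gamma(R)$.

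For $\pi\in[0,1]^n$, the odds are $o_i=\pi_i/(1-\pi_i)\in[0,\infty]$. We use the conventions $0/0=0$, $\infty\cdot0=0$ and $t/\infty=0$, with $t/0=\infty$ for $t>0$.

## 3 An Illustrative Example: Three Kinds of Labels

Write $x=(x_0,y,z)$ with $y,z\in[-1,1]^t$, and let
$$
Sx=\Big(x_0,\ \frac1t\sum_{i=1}^ty_i,\ \frac{z}{\sqrt{Nt}}\Big),\qquad t\gg N.
$$
Standard importance sampling draws labels in proportion to the column norms. The three blocks have total column norms $1$, $1$ and $\sqrt{t/N}$, so nearly the whole budget goes to $z$. Yet no algorithm can read a useful fraction of $z$.

A better plan reads $x_0$, averages $N$ random entries of $y$, and reports zero for the last block. Its mean squared error is at most $2/N$.

For a general matrix, these roles are superposed on the same labels and the division has to be computed. We will show that no active algorithm is substantially better than the best such division.

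## 4 Passive Estimation of a Linear Map

### 4.1 Error Analysis under Independent Sampling

A *passive scheme* is a pair $(\pi,H)$, where $\pi\in[0,1]^n$, $H\in\mathbb R^{m\times n}$, and the column $H_i$ vanishes whenever $\pi_i=0$. It includes each index $i$ in $A$ independently with probability $\pi_i$ and returns
$$
\widehat Y=\sum_{i\in A}H_ix_i/\pi_i .
$$
Its cost is $\sum_i\pi_i$ and its mean is $Hx$. Let $h_j$ denote the $j$th row of $H$. For $1\le p\le2$ and any positive semidefinite $k$, define
$$
L_p(\pi,H;k)=\sum_{j=1}^m\Big\{(b_j-h_j)^\top k\,(b_j-h_j)+\sum_{i=1}^n\frac{k_{ii}H_{ji}^2}{o_i}\Big\}^{p/2}.
$$
The first term in braces is the squared MMD between the signed measures $b_j$ and $h_j$. At $k=xx^\top$, the braces contain the squared bias and the variance of $\widehat Y_j$. Jensen's inequality therefore gives
$$
\mathbb E\|\widehat Y-Sx\|_p^p\le L_p(\pi,H;xx^\top)\qquad\text{for all }x\in\mathbb R^n. \tag{1}
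$$

For $k\in\mathcal K$, set
$$
D_j(\pi,k)^2=\min_{h\in\mathbb R^n}\Big\{(b_j-h)^\top k\,(b_j-h)+\sum_i\frac{h_i^2}{o_i}\Big\}, \tag{2}
$$
and let
$$
\Phi_p(\pi,k)=\Big(\sum_jD_j(\pi,k)^p\Big)^{1/p},\qquad \Lambda_p(\pi)=\max_{k\in\mathcal K}\Phi_p(\pi,k).
$$

**Lemma 1.** *For every $\pi$ and $1\le p\le 2$,*
$$
\min_H\max_{k\in\mathcal K}L_p(\pi,H;k)=\Lambda_p(\pi)^p .
$$
*For a minimizing $H$, the scheme $(\pi,H)$ satisfies $\mathbb E\|\widehat Y-Sx\|_p^p\le\Lambda_p(\pi)^p$ for all $x\in[-1,1]^n$.*

### 4.2 Dual Problem and Algorithm

Let $v_1,\dots,v_n$ be unit vectors in a real Hilbert space, with Gram matrix $k$. Define the *energy* of a vector $u$ by
$$
\mathcal E_\pi(u)=\|u\|^2+\sum_io_i\langle u,v_i\rangle^2 .
$$
Finite energy forces $\langle u,v_i\rangle=0$ whenever $\pi_i=1$.

**Lemma 2.** *We have $D_j(\pi,k)=\max\big\{\sum_iS_{ji}\langle u,v_i\rangle:\ \mathcal E_\pi(u)\le1\big\}$.*

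The lower bounds use this dual form. For computation, there is the difficulty that $L_2$ is not jointly convex in $(\pi,H)$. We remove it by deciding in advance which labels are read with certainty.

For an integer $N\ge1$, let $T_N$ index the $N$ longest columns of $S$, or all columns if $N\ge n$. Define
$$
\Delta_N(S)^2=\min_H\Big\{\gamma(S-H)^2+\frac1N\Big(\sum_{i\notin T_N}\|H_i\|\Big)^2\Big\}. \tag{3}
$$
By semidefinite duality, $\gamma(R)^2$ is the minimum of $\sum_iy_i$ subject to
$$
\begin{pmatrix}I_m&R\\R^\top&\operatorname{diag}(y)\end{pmatrix}\succeq0 .
$$
Thus (3) is a semidefinite program of size polynomial in $m$ and $n$.

> **Algorithm 1: SPLIT with parameter $N$.**
>
> 1. Solve (3) for $H$.
> 2. Read all labels in $T_N$.
> 3. Draw $I_1,\dots,I_N$ independently from the complement of $T_N$, with probabilities $q_i\propto\|H_i\|$, and read those labels.
> 4. Return $\sum_{i\in T_N}H_ix_i+\frac1N\sum_{t=1}^NH_{I_t}x_{I_t}/q_{I_t}$.
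>
> If $H_i=0$ for all $i\notin T_N$, omit Step 3 and the second sum.

## 5 Theoretical Results

### 5.1 Guarantees for Squared Error

**Theorem 1.** *Suppose an active algorithm satisfies $\mathbb E\|\widehat Y-Sx\|^2\le\varepsilon^2$ for every $x\in\{\pm1\}^n$. Then there is a distribution $Q$ on $\{\pm1\}^n$ such that the probabilities $\pi_i=\Pr_{x\sim Q}(i\in A)$ satisfy*
$$
\Lambda_2(\pi)^2\le3\sqrt e\,\varepsilon^2 .
$$
*Hence a passive scheme of no larger cost has mean squared error at most $3\sqrt e\,\varepsilon^2$ on all of $[-1,1]^n$.*

**Remark 1.** If label $i$ has price $c_i$, then $\sum_ic_i\pi_i\le\max_x\mathbb E\sum_{i\in A}c_i$. One scheme therefore meets every additive expected-cost constraint that the active algorithm meets. It may read labels that the active algorithm never reads together, so we make no claim about combinatorial restrictions on the sample.

**Remark 2.** The constant cannot be reduced below $2$. Let $Sx$ be the mean of $x$. Half of one uniformly chosen label has mean squared error at most $1/4$.

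Given a scheme with $\sum_i\pi_i\le1$, put $\eta=n^{-1/2}$ and $x_i=\mathbf 1\{\pi_i\le\eta\}$, so that $Sx\ge1-\eta$. By Cauchy–Schwarz, its mean squared error is at least
$$
(Sx-Hx)^2+(1-\eta)(Hx)^2\ge(1-\eta)^3/2,
$$
which tends to $1/2$.

Next we identify the minimax error. Let $\sigma_N(S)=\sum_{i\notin T_N}\|S_i\|$.

**Theorem 2.** *For every $S$ and every integer $N\ge1$, the following hold.*

*(a) SPLIT with parameter $N$ reads at most $2N$ labels and has mean squared error at most $\Delta_N(S)^2$.*

*(b) We have $e_{4N}(S)\le\Delta_{2N}(S)\le\sqrt{20}\;e_N(S)$.*

*(c) If $S$ has rank $r$, then*
$$
\frac{\sigma_N(S)}{\sqrt{N+r}}\le\Delta_N(S)\le\frac{\sigma_N(S)}{\sqrt N}.
$$

**Remark 3.** SPLIT obeys its budget with certainty, whereas the lower bound allows a budget in expectation. Part (b) therefore holds under either convention. By (c), the choice $H=S$ is near-optimal once $N\ge r$. Section 3 shows that it can be arbitrarily poor when $N\ll r$.

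### 5.2 Other Losses and Label Classes

An algorithm that may fail with constant probability can have unbounded mean squared error, so Theorem 1 says nothing about it. The next result covers such algorithms.

**Theorem 3.** *There are absolute constants $C_1,C_2$ with the following property. Let $1\le p\le2$. Suppose an active algorithm of cost at most $N$ satisfies*
$$
\Pr\big(\|\widehat Y-Sx\|_p\le\varepsilon\big)\ge2/3\qquad\text{for every }x\in\{\pm1\}^n .
$$
*Then some $\pi$ has $\sum_i\pi_i\le C_1N$ and $\Lambda_p(\pi)\le C_2\varepsilon$. Hence a passive scheme of cost at most $C_1N$ satisfies $\mathbb E\|\widehat Y-Sx\|_p^p\le(C_2\varepsilon)^p$ on $[-1,1]^n$.*

Together with Lemma 5 in Appendix B, this shows that (3) also characterizes the bounded-error query complexity under Euclidean loss, up to absolute constants in budget and accuracy.

Finally, we relax Assumption 1.

**Assumption 3.** The labels lie in $\mathcal X=\{x:(x_1^2,\dots,x_n^2)\in U\}$, where $U\subset[0,\infty)^n$ is nonempty, compact and convex.

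This includes weighted $\ell_q$ balls for $2\le q\le\infty$ and their intersections.

**Theorem 4.** *Let $\varepsilon>0$, and suppose the cost and accuracy hypotheses of Theorem 1 or Theorem 3 hold on a class $\mathcal X$ satisfying Assumption 3. Then a finite mixture of passive schemes meets the corresponding cost bound. On all of $\mathcal X$, it has mean squared error at most $5\varepsilon^2$ in the first case, and $\mathbb E\|\widehat Y-Sx\|_p^p\le(2C_2\varepsilon)^p$ in the second.*

**Remark 4.** Some restriction on the class and the loss is necessary. Heinrich (2024a) finds polynomial gains from adaptivity on $\ell_q$ balls with $\ell_p$ loss when $2<q<p$. Heinrich (2024b) finds them for a single mean on certain mixed-norm balls.

## 6 Applications

**Least squares with bounded labels.** Let $W\in\mathbb R^{n\times d}$ be a feature matrix of rank $d$, and let $w^*=(W^\top W)^{-1}W^\top x$. For a test population with second-moment matrix $\Sigma$, the loss $\|\Sigma^{1/2}(\widehat w-w^*)\|^2$ corresponds to $S=\Sigma^{1/2}(W^\top W)^{-1}W^\top$. No overlap between the pool and the test population is required. For $N\ge d$, Theorem 2 gives
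$$
e_N(S)\ge\frac{\sigma_{2N}(S)}{\sqrt{60N}},\qquad e_{4N}(S)\le\frac{\sigma_{2N}(S)}{\sqrt{2N}} .
$$

When $\Sigma=W^\top W/n$, the loss is the excess risk and $\|S_i\|^2=\ell_i/n$, where $\ell_i$ is the leverage score. One then reads the points of largest leverage and samples the others in proportion to $\sqrt{\ell_i}$. This is near-minimax among all active learners for each individual $W$.

**Shapley values.** Let $x$ be a utility in $[-1,1]$ on the subsets of $d$ players, and let $Sx$ be its vector of Shapley values. The column of a coalition of size $0<t<d$ has norm
$$
\binom dt^{-1}\sqrt{\frac{d}{t(d-t)}} .
$$
The two remaining columns have norm $d^{-1/2}$, so all the norms sum to $O(\sqrt d)$.

Each layer with $d/4\le t\le3d/4$ contains at least $2^{d/2}$ coalitions and has total norm at least $2/\sqrt d$. If $d\le N\le2^{d/2}/4$, then $T_{2N}$ contains at most half of each such layer, and so $\sigma_{2N}(S)\ge\sqrt d/4$. In this range, Theorem 2 yields $e_N(S)=\Theta(\sqrt{d/N})$.

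## 7 Conclusion

For every linear function of bounded labels, passive linear estimation is minimax up to absolute constants under $\ell_p$ loss with $1\le p\le2$. Under Euclidean loss, a near-optimal design is obtained from a semidefinite program.

Two questions remain open. The best constant in Theorem 1 lies between $2$ and $3\sqrt e$. We also do not know whether the gain from adaptivity on the cube remains bounded for $\ell_p$ losses with $p>2$.

## Appendix A Relation to Existing Work

**Adaptivity.** With arbitrary linear measurements, Novak (1992) showed that randomized algorithms gain essentially nothing between Hilbert spaces. Kunsch, Novak and Wnuk (2024) found large gains on the $\ell_1$ ball. Krieg, Novak and Ullrich (2024, 2026) bound the gain on general convex classes by powers of the budget. Lower bounds through Gaussian priors go back to Heinrich (1992).

With function values, sharp results exist for particular operators (Mathé, 1995; Heinrich, 2024a,b). We know of no earlier dimension-free comparison that covers all operators on the cube, and no earlier counterpart of Theorem 2(b).

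**Worst-case sampling.** Chen, Valiant and Valiant (2020) fix a sampling process and compute an estimator that is near-optimal among linear ones. Brown-Cohen (2021) gives faster algorithms. For $p=2$, Lemma 1 applies their semidefinite relaxation and minimax exchange to our schemes.

Aronow and Lopatto (2026) determine the minimax design and unbiased estimator for one population total with bounded outcomes. Our competitors may be biased, nonlinear and active, and the target may be any linear map.

**Techniques.** Inverse-probability weighting is due to Horvitz and Thompson (1952), and reading the largest units with certainty is standard survey practice. Sampling by column norms appears in Drineas, Kannan and Mahoney (2006). The sampling probabilities in Section 6 are also known (Ma et al., 2020; Li and Yu, 2024); our theorem supplies the matching lower bounds. Controlling what reweighting misses through a kernel discrepancy is used by Hirshberg, Maleki and Zubizarreta (2019) and by Chen, Qi and Wan (2023).

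Lemma 4 combines Gaussian rounding (Nesterov, 1998) with the score argument behind the van Trees inequality (Gill and Levit, 1995). Its additional ingredient is a correction supported on the unread labels. In Lemma 7, errors are absorbed into the extremal quantity itself, as in the truncation proof of Grothendieck's inequality (Vershynin, 2018, Section 3.5).

## Appendix B Proofs of the Theorems

### B.1 Tools

We use three published results. In the first two, $K$ is a nonempty compact convex subset of a Euclidean space.

- **Minimax theorem** (Fan, 1953). Let $C$ be convex. If $f:C\times K\to\mathbb R$ is convex in its first argument, and concave and upper semicontinuous in its second, then $\inf_C\max_Kf=\max_K\inf_Cf$.
- **Ky Fan's inequality** (Fan, 1972). If $f:K\times K\to\mathbb R$ is lower semicontinuous in its first argument and quasi-concave in its second, then some $k^*$ satisfies $\sup_{k'}f(k^*,k')\le\sup_kf(k,k)$.
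- **Hoffmann-Jørgensen's inequality** (Ledoux and Talagrand, 1991, Proposition 6.8). Let $Y_i$ be finitely many independent, symmetric, integrable random vectors in a finite-dimensional normed space. If $\Pr(\|\sum_iY_i\|>t)\le1/24$, then $\mathbb E\|\sum_iY_i\|\le6\,\mathbb E\max_i\|Y_i\|+6t$.

### B.2 The Prior

Let $\psi(t)=\sqrt{2/3}\,\sin(t/\sqrt2)$. For a standard normal $g$,
$$
1-\psi^2\ge\frac13,\qquad |\psi^{(\ell)}|\le\frac1{\sqrt3}\quad(\ell\ge1),\qquad c:=\mathbb E\psi'(g)=\frac{e^{-1/4}}{\sqrt3}. \tag{4}
$$

For $k\in\mathcal K$, let $v_i$ be the columns of $k^{1/2}$. Draw $G\sim\mathcal N(0,I_n)$, and put $g_i=\langle v_i,G\rangle$ and $\theta_i=\psi(g_i)$. Given $G$, draw independent labels $x_i\in\{\pm1\}$ with means $\theta_i$. Denote the law of $x$ by $Q_k$.

For a fixed active algorithm, let $\mu_i(k)=\Pr_{x\sim Q_k}(i\in A)$. By dominated convergence, the probability of each vertex under $Q_k$ is continuous in $k$. Hence $\mu(k)$ is continuous. Moreover, $\sum_i\mu_i(k)$ is at most the cost of the algorithm.

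The following lemmas are proved in Appendix C. Throughout, $1\le p\le2$.

**Lemma 3.** *The function $\Phi_p(\pi,k)$ is lower semicontinuous in $\pi$ and quasi-concave in $k$. The function $\Lambda_p$ is finite and upper semicontinuous.*

**Lemma 4.** *For every active algorithm and every $k\in\mathcal K$,*
$$
\mathbb E_{x\sim Q_k}\|\widehat Y-Sx\|^2\ge c^2\,\Phi_2(\mu(k),k)^2 .
$$

**Lemma 5.** *If $N\ge1$ is an integer and $\sum_i\pi_i\le N$, then $\Delta_{2N}(S)\le2\Lambda_2(\pi)$.*

**Lemma 6.** *Let $\mathcal E_\pi(u_j)\le1$ for all $j$, let $M_{ji}=\langle u_j,v_i\rangle$, and let $\|\lambda\|_{p'}\le1$. For vectors $\alpha_j,\beta_i$ in any real Hilbert space with $\|\alpha_j\|\le a$ and $\|\beta_i\|\le1$,*
$$
\Big|\sum_{j,i}\lambda_jS_{ji}M_{ji}\langle\alpha_j,\beta_i\rangle\Big|\le a\,\Lambda_p(\pi).
$$

**Lemma 7.** *Suppose $\Pr(\|\widehat Y-Sx\|_p>\varepsilon)\le1/6400$ for all $x\in\{\pm1\}^n$. Put $\pi_i(k)=\min\{1,4\mu_i(k)\}$. Then, for every $k\in\mathcal K$,*
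$$
\tfrac34\,\Phi_p(\pi(k),k)-\tfrac12\,\Lambda_p(\pi(k))\le3400\,\varepsilon .
$$

### B.3 Proofs

**Proof of Theorem 1.** Put $f(k,k')=\Phi_2(\mu(k),k')$. Lemma 4 gives $f(k,k)\le\varepsilon/c$ for every $k$. By Lemma 3 and the continuity of $\mu$, Ky Fan's inequality applies. It gives $k^*$ with
$$
\Lambda_2(\mu(k^*))=\max_{k'}f(k^*,k')\le\varepsilon/c .
$$
Since $c^{-2}=3\sqrt e$, we may take $Q=Q_{k^*}$. Lemma 1 supplies the scheme. ∎

**Proof of Theorem 2.** (a) The output has mean $Hx$, so its squared bias is at most $\gamma(S-H)^2$. Its total variance is at most
$$
\frac1N\sum_{i\notin T_N}\frac{\|H_i\|^2}{q_i}=\frac1N\Big(\sum_{i\notin T_N}\|H_i\|\Big)^2 .
$$

(b) The first inequality follows from (a). Theorem 1 and Lemma 5 give $\Delta_{2N}^2\le12\sqrt e\,e_N^2\le20\,e_N^2$.

(c) For the upper bound, take $H=S$. For the lower bound, let $H$ solve (3) and put $R=S-H$. Let $V$ have columns $S_i/\|S_i\|$ for $i\notin T_N$ with $S_i\ne0$, and zero columns elsewhere.

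Adding a nonnegative diagonal matrix to $V^\top V$ produces a kernel, so the Frobenius norm of $RV^\top$ is at most $\gamma(R)$. Since $RV^\top$ has rank at most $r$,
$$
\sigma_N(S)=\operatorname{tr}(RV^\top)+\operatorname{tr}(HV^\top)\le\sqrt r\,\gamma(R)+\sum_{i\notin T_N}\|H_i\|\le\sqrt{r+N}\,\Delta_N(S).
$$
∎

**Proof of Theorem 3.** Run the algorithm $160$ times independently. Return an output that lies within $\ell_p$ distance $2\varepsilon$ of more than half of the outputs, or the first output if none does. If more than half of the runs succeed, the result has error at most $3\varepsilon$. By Hoeffding's inequality, this fails with probability at most $e^{-160/18}<1/6400$.

Apply Lemma 7 to the amplified algorithm, and set
$$
f(k,k')=\tfrac34\Phi_p(\pi(k),k')-\tfrac12\Lambda_p(\pi(k)).
$$
Then $f(k,k)\le10200\,\varepsilon$. By Lemma 3, Ky Fan's inequality applies, and it gives $k^*$ with $\frac14\Lambda_p(\pi(k^*))\le10200\,\varepsilon$. Also $\sum_i\pi_i(k^*)\le4\cdot160N$. Together with Lemma 1, this proves the theorem with $C_1=640$ and $C_2=40800$. ∎

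**Proof of Theorem 4.** In the first case, put $p=2$ and $B=3\sqrt e\,\varepsilon^2$. In the second, put $B=(C_2\varepsilon)^p$. The set $\mathcal K_U=\{k\succeq0:(k_{ii})_i\in U\}$ is compact and convex, and it contains $xx^\top$ for every $x\in\mathcal X$.

Fix $k\in\mathcal K_U$ and let $r_i=\sqrt{k_{ii}}$. Every vector $(\pm r_i)_i$ lies in $\mathcal X$, so the given algorithm estimates the map $S\operatorname{diag}(r)$ on $\{\pm1\}^n$. Theorem 1 or 3, together with Lemma 1, gives a scheme $(\pi,\overline H)$ for that map. It meets the cost bound, and its functional $\overline L_p$ is at most $B$ on $\mathcal K$.

Define $\overline k\in\mathcal K$ by $\overline k_{il}=k_{il}/(r_ir_l)$ if $r_ir_l>0$, and $\overline k_{il}=\mathbf 1\{i=l\}$ otherwise. Put $H_i=\overline H_i/r_i$ if $r_i>0$, and $H_i=0$ otherwise. Since $\overline k$ is block diagonal with respect to the support of $r$,
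$$
L_p(\pi,H;k)\le\overline L_p(\pi,\overline H;\overline k)\le B .
$$

Thus every $k\in\mathcal K_U$ admits a scheme within the budget whose value is at most $B$. For each scheme, $L_p$ is continuous and concave in $k$. Apply the minimax theorem to finite mixtures of schemes within the budget. For every $B'>B$, it gives a mixture whose average value is at most $B'$ throughout $\mathcal K_U$. Inequality (1) completes the proof. ∎

## Appendix C Supporting Lemmas

**Proof of Lemma 1.** Restrict $H$ to the subspace on which $H_i=0$ whenever $\pi_i=0$. Each summand of $L_p$ is the $p$th power of the Euclidean norm of an affine function of $H$, so it is convex in $H$. It is continuous and concave in $k$, because $p\le2$.

The minimax theorem applies, and for fixed $k$ the minimization separates over rows. This gives the identity. The minimum over $H$ is attained, since the choice $k=I$ makes the objective coercive.

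Inequality (1) gives the error bound at the vertices of the cube. The bound extends to the whole cube because the error of a linear estimator is convex in $x$. ∎

**Proof of Lemma 2.** Write $b=b_j$ and $D=D_j(\pi,k)$. The nonnegative quadratic in (2) has a minimizer $h$ on the subspace where it is finite. Put $u^*=\sum_i(b_i-h_i)v_i$. For any $u$ of finite energy, Cauchy–Schwarz gives
$$
\sum_ib_i\langle u,v_i\rangle=\langle u,u^*\rangle+\sum_ih_i\langle u,v_i\rangle\le D\sqrt{\mathcal E_\pi(u)} .
$$
Stationarity of $h$ gives $\langle u^*,v_i\rangle=h_i/o_i$ whenever $\pi_i>0$. Consequently,
$$
\mathcal E_\pi(u^*)=\sum_ib_i\langle u^*,v_i\rangle=D^2 .
$$
The maximum is therefore attained at $u^*/D$, or at $0$ if $D=0$. ∎

**Proof of Lemma 3.** By (2), $D_j^2$ is an infimum of affine functions of $k$, so it is concave in $k$. Hence $\Phi_p^p$ is concave and $\Phi_p$ is quasi-concave.

By Lemma 2,
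$$
D_j(\pi,k)^2=\sup_u\Big\{2\sum_iS_{ji}\langle u,v_i\rangle-\mathcal E_\pi(u)\Big\}.
$$
For fixed $u$, the expression in braces is a continuous function of $\pi$ with values in $[-\infty,\infty)$. Thus $D_j$ and $\Phi_p$ are lower semicontinuous in $\pi$.

For any fixed matrix $H$, the sums $\sum_iH_{ji}^2/o_i$ are continuous functions of $\pi$ with values in $[0,\infty]$. So is $\max_{k\in\mathcal K}L_p(\pi,H;k)$. By Lemma 1, $\Lambda_p^p$ is the infimum of these functions over $H$, so it is upper semicontinuous. The choice $H=0$ shows that it is finite. ∎

**Proof of Lemma 4.** We may assume that $\widehat Y$ is square integrable. Write $\mu=\mu(k)$.

*Step 1: the joint law.* Take as reference measure the Lebesgue measure for $G$, the law of the seed, and counting measure on the leaves. With $\varphi$ the standard Gaussian density, $(G,\omega)$ has density
$$
\rho(G,\omega)=\varphi(G)\prod_{i\in A}\frac{1+x_i\theta_i}{2}. \tag{5}
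$$
Given $(G,\omega)$, the unread labels are independent with means $\theta_i$. Therefore
$$
y_i(G,\omega):=\mathbb E[x_i\mid G,\omega]=x_i\mathbf 1\{i\in A\}+\theta_i\mathbf 1\{i\notin A\}. \tag{6}
$$
Define
$$
d_i=\mathbb E[\mathbf 1\{i\in A\}\psi'(g_i)],\qquad t_i=\mathbb E[\mathbf 1\{i\notin A\}(1-\theta_i^2)].
$$
By (4), $|d_i|\le\mu_i/\sqrt3$ and $t_i\ge(1-\mu_i)/3$.

Fix $u$ with $\mathcal E_\mu(u)\le1$, and put $M_i=\langle u,v_i\rangle$. Recall that $M_i=0$ if $\mu_i=1$.

*Step 2: the score.* Differentiating in $G$ along $u$, let
$$
Z_0=-\partial_u\log\rho=\langle u,G\rangle-\sum_{i\in A}M_i\psi'(g_i)\frac{x_i-\theta_i}{1-\theta_i^2}.
$$
Integration by parts in $G$, for fixed $\omega$, gives $\mathbb E[Z_0\mid\omega]=0$ and
$$
\mathbb E[Z_0x_i]=\mathbb E[Z_0y_i]=\mathbb E[\partial_uy_i]=(c-d_i)M_i .
$$
Given $G$, the seed and the labels read so far, a newly read label $x_i$ has mean $\theta_i$. The terms of the sum in $Z_0$, taken in the order of reading, are thus martingale differences given $G$. By (4),
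$$
\mathbb EZ_0^2=\|u\|^2+\sum_iM_i^2\,\mathbb E\Big[\mathbf 1\{i\in A\}\frac{\psi'(g_i)^2}{1-\theta_i^2}\Big]\le\|u\|^2+\sum_i\mu_iM_i^2 .
$$

*Step 3: the correction.* The deficits $d_i$ vary with $i$ and could cause cancellation in a row of $S$. We restore them using the unread labels. Let
$$
Z_1=\sum_{i:\,\mu_i<1}\frac{d_iM_i}{t_i}\,\mathbf 1\{i\notin A\}(x_i-\theta_i).
$$
Conditional independence gives $\mathbb E[Z_1\mid G,\omega]=0$ and $\mathbb E[Z_1x_i]=d_iM_i$ for every $i$. It also gives
$$
\mathbb EZ_1^2=\sum_{i:\,\mu_i<1}\frac{d_i^2M_i^2}{t_i}\le\sum_{i:\,\mu_i<1}\frac{\mu_i^2}{1-\mu_i}M_i^2 .
$$
Since $Z_0$ is a function of $(G,\omega)$, it is orthogonal to $Z_1$. Moreover, $\mu_i+\mu_i^2/(1-\mu_i)=\mu_i/(1-\mu_i)$. Hence $Z=Z_0+Z_1$ satisfies
$$
\mathbb E[Z\mid\omega]=0,\qquad\mathbb E[Zx_i]=cM_i,\qquad\mathbb EZ^2\le\mathcal E_\mu(u)\le1 .
$$

*Step 4: conclusion.* The output is a function of $\omega$. For each $j$, Cauchy–Schwarz gives
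$$
c\sum_iS_{ji}M_i=\mathbb E\big[Z\,(Sx-\widehat Y)_j\big]\le\big(\mathbb E(Sx-\widehat Y)_j^2\big)^{1/2}.
$$
Maximize over $u$ separately for each $j$ using Lemma 2. Then square and sum over $j$. ∎

**Proof of Lemma 5.** If $2N\ge n$, then $\Delta_{2N}(S)=0$. Otherwise, let $T=T_{2N}$ and take $H$ from Lemma 1. With $R=S-H$ and $\nu=\sum_i\|H_i\|^2/o_i$, we have $\Lambda_2(\pi)^2=\gamma(R)^2+\nu$.

Let $C=\{i:\pi_i>1/2\}$, so that $|C|\le2N=|T|$. Outside $C$ we have $o_i\le2\pi_i$. Cauchy–Schwarz gives
$$
\sum_{i\notin C}\|H_i\|\le\sqrt{2N\nu}.
$$

Pair each $i\in C\setminus T$ with a distinct $i'\in T\setminus C$. Since $\|S_i\|\le\|S_{i'}\|$,
$$
\|H_i\|\le\|H_{i'}\|+\|R_i\|+\|R_{i'}\| .
$$
The pairs involve at most $4N$ distinct indices, and $\sum_i\|R_i\|^2\le\gamma(R)^2$. Therefore
$$
\sum_{i\notin T}\|H_i\|\le\sum_{i\notin C}\|H_i\|+2\sqrt N\,\gamma(R)\le\sqrt{2N}\,\big(\sqrt\nu+\sqrt2\,\gamma(R)\big)\le\sqrt{6N}\,\Lambda_2(\pi).
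$$
Substituting in (3) yields $\Delta_{2N}^2\le\gamma(R)^2+3\Lambda_2(\pi)^2\le4\Lambda_2(\pi)^2$. ∎

**Proof of Lemma 6.** By scaling, assume $a=1$. Add to each $\beta_i$ a component in a new orthogonal direction so that it becomes a unit vector. This leaves every $\langle\alpha_j,\beta_i\rangle$ unchanged.

The vectors $v_i'=v_i\otimes\beta_i$ have a Gram matrix $k'\in\mathcal K$. The vectors $u_j'=u_j\otimes\alpha_j$ satisfy $\|u_j'\|\le\|u_j\|$ and $\langle u_j',v_i'\rangle=M_{ji}\langle\alpha_j,\beta_i\rangle$. So each $u_j'$ has energy at most $1$ relative to the $v_i'$.

By Lemma 2, the sum in question is at most $\sum_j|\lambda_j|D_j(\pi,k')$ in absolute value. By Hölder's inequality, this is at most $\Lambda_p(\pi)$. ∎

**Proof of Lemma 7.** Work under $Q_k$, with $\rho$, $y$ and $d_i$ as in the proof of Lemma 4. Write $\pi=\pi(k)$, $\Phi=\Phi_p(\pi,k)$ and $\Lambda=\Lambda_p(\pi)$. Set $\delta=1/6400$, $\tau=1/20$ and $F(G,\omega)=Sy(G,\omega)$.

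*Step 1: the output is usually close to $F$.* Let $\mathcal G$ be the set of pairs $(G,\omega)$ for which
$$
\Pr\big(\|\widehat Y-Sx\|_p>\varepsilon\mid G,\omega\big)\le1/48 .
$$
Markov's inequality gives $\Pr(\mathcal G^c)\le48\delta$.

Condition on a pair in $\mathcal G$, and let $x'$ be a conditionally independent copy of $x$. The vectors $Y_i=S_i(x_i-x_i')$, for $i\notin A$, are independent and symmetric. They satisfy $\Pr(\|\sum_iY_i\|_p>2\varepsilon)\le1/24$.

By (4), $\|Y_i\|_p=2\|S_i\|_p$ with probability at least $1/6$. Given $Y_i$, symmetry of the other terms implies $\|\sum_lY_l\|_p\ge\|Y_i\|_p$ with probability at least $1/2$. Since $1/12>1/24$, it follows that $\|S_i\|_p\le\varepsilon$ for every $i\notin A$.

The inequalities of Jensen and Hoffmann-Jørgensen now give, conditionally,
$$
\mathbb E\|Sx-F\|_p\le\mathbb E\Big\|\sum_iY_i\Big\|_p\le24\varepsilon .
$$
So $\|Sx-F\|_p\le48\varepsilon$ with conditional probability at least $1/2$. This event intersects the event $\|\widehat Y-Sx\|_p\le\varepsilon$. Therefore
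$$
\|F-\widehat Y\|_p\le49\varepsilon\qquad\text{on }\mathcal G. \tag{7}
$$

*Step 2: small shifts are hard to detect.* By Lemma 2, choose $u_j$ with $\mathcal E_\pi(u_j)\le1$ such that $M_{ji}=\langle u_j,v_i\rangle$ satisfies $\sum_iS_{ji}M_{ji}=D_j(\pi,k)$. If $\mu_i\ge1/4$, then $M_{ji}=0$. Otherwise $\mu_i\le o_i/4$.

For a function $f$ of $(G,\omega)$, write $f^{[j]}(G,\omega)=f(G+\tau u_j,\omega)$. The Kullback–Leibler divergence between sign variables with means $\theta$ and $\theta'$ is at most $(\theta-\theta')^2/(1-\theta'^2)$. By (4), this is at most $\tau^2M_{ji}^2$ for the pair $\theta_i,\theta_i^{[j]}$.

Changing $x_i$ does not change whether $i$ is read. Given $G$, the event $\{i\in A\}$ is thus independent of $x_i$. From (5),
$$
\mathrm{KL}(\rho\,\|\,\rho^{[j]})\le\frac{\tau^2\|u_j\|^2}2+\tau^2\sum_i\mu_iM_{ji}^2\le\frac{\tau^2}2 .
$$
By Pinsker's inequality, the total variation distance is at most $\tau/2$.

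Put $\tilde\rho=\rho\mathbf 1_{\mathcal G}$ and $w_j=\min\{\tilde\rho,\tilde\rho^{[j]}\}/\rho\in[0,1]$. Then
$$
\mathbb E(1-w_j)^2\le\mathbb E(1-w_j)\le\frac\tau2+96\delta=\frac1{25}. \tag{8}
$$

*Step 3: the shift of the target is small.* The output does not depend on $G$ once $\omega$ is fixed. The triangle inequality and translation invariance of Lebesgue measure give
$$
\mathbb E\big[w_j(F_j^{[j]}-F_j)\big]\le\int\tilde\rho^{[j]}\,|F_j^{[j]}-\widehat Y_j|+\int\tilde\rho\,|F_j-\widehat Y_j|=2\,\mathbb E\big[\mathbf 1_{\mathcal G}|F_j-\widehat Y_j|\big].
$$
Choose $\lambda\ge0$ with $\|\lambda\|_{p'}\le1$ and $\sum_j\lambda_jD_j(\pi,k)=\Phi$. By Hölder's inequality and (7),
$$
\sum_j\lambda_j\,\mathbb E\big[w_j(F_j^{[j]}-F_j)\big]\le98\varepsilon . \tag{9}
$$

*Step 4: expansion of the shift.* Put $\xi_{i\ell}=\sqrt3\,\mathbf 1\{i\notin A\}\psi^{(\ell)}(g_i)$, so that $|\xi_{i\ell}|\le1$. By (6) and the uniformly convergent Taylor series of $\psi$, the left side of (9) equals
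$$
\frac1{\sqrt3}\sum_{\ell\ge1}\frac{\tau^\ell}{\ell!}J_\ell,\qquad J_\ell=\sum_{j,i}\lambda_jS_{ji}M_{ji}^\ell\,\mathbb E[w_j\xi_{i\ell}].
$$

For $\ell\ge2$, apply Lemma 6 with $\alpha_j=u_j^{\otimes(\ell-1)}\otimes w_j$ and $\beta_i=v_i^{\otimes(\ell-1)}\otimes\xi_{i\ell}$, viewing random variables as elements of $L^2$. This gives $|J_\ell|\le\Lambda$.

For $\ell=1$, write
$$
\mathbb E[w_j\xi_{i1}]=e^{-1/4}-\sqrt3\,d_i-\mathbb E[(1-w_j)\xi_{i1}].
$$
The three terms contribute to $J_1$ as follows.

- The first contributes $e^{-1/4}\Phi\ge\frac34\Phi$.
- The second contributes at most $\Lambda/4$ in absolute value. Only indices with $\mu_i<1/4$ matter, so Lemma 6 applies with the scalars $\alpha_j=1/4$ and $\beta_i=4\sqrt3\,d_i\mathbf 1\{\mu_i<1/4\}$.
- The third contributes at most $\Lambda/5$ in absolute value, by (8) and Lemma 6 with $\alpha_j=1-w_j$ and $\beta_i=\xi_{i1}$.

Since $\sum_{\ell\ge2}\tau^\ell/\ell!\le\tau^2$, inequality (9) yields
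$$
\frac34\Phi-\Big(\frac14+\frac15+\tau\Big)\Lambda\le\frac{98\sqrt3}{\tau}\,\varepsilon\le3400\,\varepsilon .
$$
The quantity in parentheses equals $1/2$, which proves the lemma. ∎
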